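# How to Mismatch Consumers with Any Number of Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many firms compete, which products should a platform display in order to serve consumers best? Li (2026) answers this question for two firms. I answer it for any number, keeping his restrictions to symmetric log-concave valuations with bounded support and to pure-strategy equilibria with a common price. At any positive target price below the full-matching price, deterring price cuts costs the platform nothing. Optimal purchases maximize an index: a product's surplus, less a nondecreasing toll on its lead over the next-best option. One optimal matching shows each consumer at most two products and reduces to Li's cutoff policy in duopoly. If all valuations are at least twice the full-matching price, no matching raises consumer surplus in duopoly. With three or more firms, the platform can then raise it by more than a tenth of full-matching industry profit.

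## 1 Introduction

A platform observes how much each consumer values each product and decides what she gets to see. Firms then set uniform prices. Li (2026) shows that, with two firms, the policy that is best for consumers can hide a consumer's favorite product. A mismatched consumer sees only the product she likes less, and she disciplines its seller by being ready to leave the market. What should the platform do when there are more than two firms?

A third firm creates a new way to mismatch. Suppose that valuations are independent and uniform on $[1,2]$ and that production is costless. With two firms, showing everything leads to a price of $1/2$. Nobody is close to leaving the market, and no matching raises consumer surplus.

With three firms, showing everything leads to a price of $1/3$. Now select the consumers whose second and third valuations are within $1/20$ of each other and are closer together than their first and second. Show them only their second and third choices, and show everyone else her top two. The mismatched consumers are not captive, since each holds a close substitute for what she buys. The price $1/6$ becomes an equilibrium, and the average loss in match value is below $1/20$. Consumers gain more than $7/60$, or 35 percent of the original industry profit.

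Which matching is optimal? I answer this for any number of firms and any symmetric log-concave distribution with bounded support. As in Li (2026), attention is restricted to equilibria in which all firms charge the same deterministic price. Fix a positive target price below the full-matching price. A product's *gap* is its lead over the next product in the consumer's ranking, or over the outside option if that is better. Theorem 1 has three parts.

First, the platform does exactly as well as it would if firms could only deviate upward. Second, a single nondecreasing function of one variable governs every optimal matching. Each consumer buys the product with the highest surplus net of a toll on its gap, and buys nothing if all net surpluses are negative. Third, one optimum has a cutoff form. Along each diagonal of equal valuation differences, consumers above a cutoff see two products. Those below it see only their worst affordable product, or are excluded.

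With two firms, the third part is Li's Theorem 2. The second part is new in duopoly as well: it describes all optima and gives conditions for the cutoff, whose existence is what Li's theorem asserts.

The main difficulty lies in price cuts. In duopoly, a rival cannot attract a mismatched consumer. With more firms, the platform mismatches consumers precisely to make them nearly indifferent between two sellers, which may invite undercutting. Moreover, the mismatched types need not form a convex set, so the demand they generate need not be log-concave. I resolve this by changing the *runner-up* shown to certain consumers, replacing it with the next product down. No purchase changes. A flow argument, based on the symmetry and log-concavity of the density, shows that enough such consumers are always available.

The same characterization holds for social surplus and trade quantity, and it yields a formula for the largest quantity that can be traded at each such price (Theorem 2). The contrast in the example also holds generally when valuations are high (Proposition 1).

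**Related literature.** The model is that of Li (2026). From that paper I also borrow the strategy of first ignoring price cuts, a bound on full-matching demand, the use of finitely many deviations, and the exchange of assignments along diagonals. Lee and Li (2026) allow any number of firms with independent valuations, but their platform designs search orders and search costs. Only the top two products matter in their solution, and they point out that the existing characterization for consideration sets covers only duopoly.

Armstrong and Zhou (2022) study the design of consumer information. They express equilibrium through bounds on the distribution of preference differences, and Lemma 1 below is in that spirit. Unit-elastic demand appears in their optimum and in that of Roesler and Szentes (2017). Hagiu and Jullien (2011) show that diverting consumers can lower prices. Armstrong and Vickers (2022) analyze competition for given consideration sets, and Elliott, Galeotti, Koh, and Li (2023) design those sets jointly with firms' information.

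## 2 Oligopoly

### 2.1 Environment

There are $n\ge2$ firms with zero costs and a unit mass of consumers with unit demand. Valuations $v=(v_1,\dots,v_n)$ have a log-concave density $f$ that is invariant to permutations of the coordinates and vanishes outside $[0,\bar v]^n$. These assumptions are maintained throughout. No smoothness is required.

The platform commits to a measurable *matching* $\phi$, which assigns each type a lottery over sets of products. Firms observe $\phi$ and simultaneously choose nonnegative uniform prices. Each consumer takes the best displayed offer or an outside option worth zero. *Full matching* displays everything. A matching is *symmetric* if it is invariant to relabeling the firms.

Let $D_i(q,p\mid\phi)$ be firm $i$'s demand when it charges $q$ and its rivals charge $p$. Let $\mathcal M(p)$ be the set of matchings, symmetric or not, under which it is an equilibrium for all firms to charge $p$. Let $p^*>0$ be the smallest such price under full matching; it exists by Lemma A.2. A matching is *consumer-optimal at $p$* if it maximizes consumer surplus over $\mathcal M(p)$. It is *consumer-optimal* if it does so when $p$ is also chosen.

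Fix $p>0$ and rank each consumer's products so that $v_{(1)}>\dots>v_{(n)}$, ignoring null sets. Let $k$ be the number of *affordable* products, those valued above $p$. For $j\le k$, define the surplus and the gap of rank $j$ by
$$s_j=v_{(j)}-p,\qquad d_j=s_j-s_{j+1},\qquad\text{where } s_{k+1}=0 .$$
Log-concave densities are bounded. Hence, for each value of $k$, the gaps have a bounded joint density with bounded support.

An *allocation* specifies the probability $a_j(v)$ that type $v$ buys rank $j\le k$, with $\sum_ja_j\le1$. Each matching induces an allocation at the common price $p$. Write
$$Q=\mathbb E\sum_ja_j,\qquad CS=\mathbb E\sum_ja_js_j,\qquad H(t)=\mathbb E\sum_ja_j\mathbf 1\{d_j\le t\}.$$
These are trade quantity, consumer surplus, and the mass of purchases with gap at most $t$. Finally, let
$$\pi(t)=\frac{t}{p+t}.$$
This is the share of its customers that a firm must lose for a price increase of $t$ to be unprofitable. It is a distribution function on $(0,\infty)$.

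### 2.2 Mismatching Can Improve upon Full Matching When Valuations Are High

Li (2026) shows that full matching can be improved in duopoly when $(p^*,p^*)$ lies in the interior of the support, so that some consumers are on the verge of leaving. What if none is?

**Proposition 1.** *Suppose all valuations are at least $\underline v\ge p^*$, so that full-matching industry profit is $p^*$.*

*(a) Suppose $\underline v\ge2p^*$. Consider any $p\ge 0$ and any $\phi\in\mathcal M(p)$ under which every consumer who buys a product other than her favorite sees that product alone. Consumer surplus is no higher than under full matching at $p^*$. In particular, full matching is consumer-optimal if $n=2$.*

*(b) Suppose $n\ge3$, and let $\gamma=(n-2)/(n-1)$. For some $p<p^*$, a matching in $\mathcal M(p)$ raises consumer surplus above its full-matching level by at least*
$$\Big[1-\frac2\gamma\log\Big(1+\frac\gamma2\Big)\Big]p^*>\frac{p^*}{10}.$$

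The bracket exceeds $0.107$ at $n=3$ and rises to about $0.189$ as $n$ grows. The proof is in Appendix A.1, and part (b) uses Theorem 1(a).

Thus the duopoly prescription, under which every mismatched consumer is captive, does not extend to more firms. When valuations are high, it forgoes the entire gain from matching.

### 2.3 Consumer-Optimal Matching

Call a matching *simple* if it is symmetric and always displays one of the following: nothing, the worst affordable product alone, or two affordable products whose ranks differ by one or two.

Under a simple matching, a buyer's *margin* is the lead of her purchase over her best other option, whether a displayed product or not buying. Let $G(t)$ be the mass of buyers with margin at most $t$. Let $G_2(t)$ be the mass of those among them who see two products.

**Lemma 1 (Pricing Incentives).** *The allocation induced by any $\phi\in\mathcal M(p)$ satisfies*
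$$H(t)\ge Q\pi(t)\qquad\text{for all }t>0.\tag{1}$$
*A simple matching belongs to $\mathcal M(p)$ if*
$$G(t)\ge Q\pi(t)\quad\text{and}\quad G_2(t)\le Qt/p\qquad\text{for all }t>0.\tag{2}$$

*Proof.* A buyer of rank $j$ sees no better product. If $d_j>t$, she therefore stays when her seller raises its price by $t$. Adding up the firms' incentive constraints gives $(p+t)[Q-H(t)]\le pQ$, which is (1).

Under a simple matching, symmetry gives $nD_i(p+t,p\mid\phi)=Q-G(t)$ and $nD_i(p-t,p\mid\phi)=Q+G_2(t)$. The first part of (2) deters price increases. The second deters price cuts, because $(p-t)(1+t/p)\le p$. ∎

Condition (1) limits trade. Define
$$\bar H(t)=\Pr\big(k\ge1,\ \min_{j\le k}d_j\le t\big),\qquad \bar Q(p)=\inf_{t>0}\frac{\bar H(t)}{\pi(t)} .$$
Since $H\le\bar H$, condition (1) implies $Q\le\bar Q(p)$.

A *toll* is a nondecreasing function $\Lambda:(0,\infty)\to\mathbb R$ that is bounded above and satisfies $\int\Lambda\,d\pi\ge0$. It is an accounting device for the platform and may be negative at small gaps.

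**Theorem 1 (Consumer-Optimal Matching).** *Let $n\ge2$ and $0<p<p^*$. A consumer-optimal matching at $p$ exists, and the following hold.*

*(a) **Only price increases matter.** Its consumer surplus is the maximum of $CS$ over all allocations satisfying (1).*

*(b) **Index rule.** There is a toll $\Lambda$ such that $\phi\in\mathcal M(p)$ is consumer-optimal at $p$ if and only if:*

- *(i) almost every consumer's purchase maximizes the index $s_j-\Lambda(d_j)$ among the ranks $j\le k$ and the option of not buying, which has index zero;*
- *(ii) $H(t)=Q\pi(t)$ at every $t>0$ at which $\Lambda$ is not locally constant;*
- *(iii) $\int\Lambda\,d\pi=0$ or $Q=\bar Q(p)$.*

*(c) **Cutoff form.** One consumer-optimal matching at $p$ is simple and is built in two steps.*

1. ***Pair or isolate by a cutoff.** Omit unaffordable products. A consumer with $k\ge2$ and $s_k$ above a cutoff $\tau_k(d_1,\dots,d_{k-1})$ sees two products. Their ranks are drawn from a lottery that depends only on $(k,d_1,\dots,d_{k-1})$. Every other consumer with $k\ge1$ sees only her worst affordable product.*
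2. ***Exclusion.** A consumer who sees one product is excluded with a probability that depends only on her value for it.*

When $n=2$, there is only one pair to display, and Step 1 is Li's cutoff policy. Part (b) then locates the cutoff. A consumer with valuations $(p+s+d,\,p+s)$, where $s,d>0$, buys her favorite if
$$\min\{s,\Lambda(s)\}>\Lambda(d)-d,$$
and does not if the strict inequality is reversed.

For every $n$, exclusion in Step 2 affects only the excluded consumer's own seller. That step is therefore the capacity-constrained monopoly problem solved in Li (2026, Corollary 1). Condition (ii) implies that each firm is indifferent between $p$ and $p+t$ wherever the toll rises. Demand is thus unit elastic on any interval where the toll is strictly increasing.

The proof rests on the following lemma, which is established in Appendix A.2.

**Lemma 2.** *For $0<p<p^*$, there exist a toll $\Lambda$ and a simple matching $\phi^*$ that satisfy (2) and (i)–(iii).*

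*Proof of Theorem 1.* Take $\Lambda$ and $\phi^*$ from Lemma 2, and consider any allocation satisfying (1). Its function $H$ has a bounded density supported in $[0,\bar v]$, so $\Lambda$ is $H$-integrable. By Fubini's theorem,
$$\int\Lambda\,dH=Q\Lambda(\infty)-\int H\,d\Lambda,\qquad \int\Lambda\,d\pi=\Lambda(\infty)-\int\pi\,d\Lambda .$$
Consequently,
$$
\begin{aligned}
CS&=\mathbb E\sum_ja_j[s_j-\Lambda(d_j)]-\int(H-Q\pi)\,d\Lambda+Q\int\Lambda\,d\pi\\
&\le\mathbb E\max\Big\{0,\max_{j\le k}[s_j-\Lambda(d_j)]\Big\}+\bar Q(p)\int\Lambda\,d\pi .
\end{aligned}\tag{3}
$$
The bound does not depend on the allocation. Since $H-Q\pi$ is continuous and nonnegative, equality holds exactly when (i)–(iii) hold. The matching $\phi^*$ lies in $\mathcal M(p)$ by Lemma 1 and attains the bound. This proves existence, (a), and (b).

For (c), we rearrange $\phi^*$ along diagonals. Condition on $\zeta=(k,d_1,\dots,d_{k-1})$ with $k\ge1$. The conditional quantile $x$ of $s_k$ is uniform on $[0,1]$. Let $\nu(x)$ be the probability, given $(\zeta,x)$, that the consumer does not see a pair.

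Move each single-product or empty assignment from quantile $x$ to quantile $\int_0^x\nu\le x$. This map carries the measure $\nu(x)\,dx$ to Lebesgue measure on $[0,\int_0^1\nu]$, so these assignments fill that interval exactly. Give the pairs to the remaining quantiles, in their original proportions conditional on $\zeta$. All these operations are jointly measurable in $(\zeta,x)$.

The margin of a pair depends only on $\zeta$ and the two ranks, so $Q$ and $G_2$ are unchanged. The margin of a single product is $s_k$, which weakly falls, so $G$ weakly rises. Hence (2) is preserved. Writing $J$ for the rank purchased,
$$CS=\mathbb E[s_k;\,k\ge1]+\mathbb E[s_J-s_k;\ \text{a pair is shown}]-\mathbb E[s_k;\ k\ge1,\ \text{nothing is shown}].$$
The first two terms are unchanged and the subtracted term weakly falls. The new matching is therefore optimal.

Finally, among consumers who do not see a pair, replace the exclusion probability by its conditional mean given $s_k$. This changes none of $Q$, $G$, $G_2$, and $CS$, and it gives the stated form. ∎

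Inequality (3) holds for every toll. Thus any toll and any matching in $\mathcal M(p)$ that satisfy (i)–(iii) certify that the matching is optimal at $p$. We now let the platform choose the price.

**Corollary 1.** *A consumer-optimal matching exists. Either full matching at $p^*$ is consumer-optimal, or a matching of the form in Theorem 1(c) is consumer-optimal at some $p\in(0,p^*)$ and over all prices.*

*Proof.* No outcome with $p\ge p^*$ improves on full matching at $p^*$. At $p=0$, equilibrium requires zero demand at every positive price, so nobody trades.

Take a maximizing sequence with prices in $[0,p^*]$. Pass to a subsequence along which prices converge and matchings converge weak-\*. Demand and surplus are integrals of the matching probabilities against functions that vary continuously in $L^1$ with prices. The limit is therefore an equilibrium and attains the supremum. If it improves on full matching, its price lies in $(0,p^*)$ and Theorem 1 applies. ∎

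### 2.4 Social-Surplus and Trade Maximization

At a given price, social surplus equals $CS+pQ$. It and trade quantity are both objectives of the form $\alpha\,CS+\beta Q$.

**Theorem 2 (Social- and Trade-Optimal Matching).** *Let $n\ge2$ and $0<p<p^*$.*

*(a) For any $\alpha,\beta\ge0$, Theorem 1 holds for the objective $\alpha\,CS+\beta Q$, with index $\alpha s_j+\beta-\Lambda(d_j)$.*

*(b) The largest trade quantity over $\mathcal M(p)$ is $\bar Q(p)$.*

*Proof.* Appendix A.2 proves Lemma 2 for this more general index. Inequality (3) holds with $\alpha s_j+\beta$ in place of $s_j$, and the rearrangement preserves $Q$ while weakly raising $CS$. This gives (a).

For (b), note that $\bar H$ is continuous, $\bar H(0)=0$, and $\bar Q(p)\le\bar H(\bar v)$. Choose $t_0$ with $\bar H(t_0)=\bar Q(p)$. Sell each consumer her smallest-gap product if that gap is at most $t_0$, and nothing otherwise. Then $Q=\bar Q(p)$ and $H=\min\{\bar H,Q\}\ge Q\pi$. By (a), some matching in $\mathcal M(p)$ attains this quantity. By (1), none exceeds it. ∎

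Selling the smallest-gap product is the many-firm counterpart of Li's maximal mismatching. Part (b) does not require independent valuations.

## 3 Discussion and Conclusion

**Scope.** The results concern pure-strategy equilibria with a common price, and the platform selects among these. I make no claim about asymmetric or mixed pricing. The toll is characterized by optimality conditions rather than in closed form. I do not know whether pairs that skip a rank are ever indispensable. Li's question of whether exclusion can be avoided at the social or trade optimum under dependent valuations remains open.

**Conclusion.** Under symmetric log-concave valuations, a platform choosing among $2^n$ consideration sets can support any positive price below $p^*$ optimally while displaying at most two products. It steers each consumer toward a product that she values highly and could easily give up, and one monotone function sets the terms of this tradeoff. In duopoly, a mismatched consumer can give up a product only by leaving the market. With more firms she can turn to a close substitute, so mismatching remains useful even when everyone buys.

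## Appendix

Section A.1 proves Proposition 1 and verifies the introductory example. Section A.2 proves Lemma 2. Section A.3 collects three technical lemmas, whose proofs use no other result of the paper.

### A.1 Mismatching When Valuations Are High

*Proof of Proposition 1.* For $p\le p^*\le\underline v$, all products are affordable. On $t\ge0$, the function $S$ of Lemma A.2 then equals $\Pr(v_{(1)}-v_{(2)}>t)$, so $\ell=-S'(0+)$ does not depend on $p$. That lemma gives $p\ell\le1$ for all $p<p^*$, and equilibrium at $p^*$ requires $p^*\ell\ge1$. Hence $\ell=1/p^*$. By log-concavity,
$$\Pr(d_1>t)\le e^{-t/p^*}.\tag{4}$$

*Part (a).* As in Corollary 1, only $0<p<p^*$ needs attention. A price increase of $t<\underline v-p$ loses no buyer who sees a single product. It loses a buyer of her favorite product only if $d_1\le t$. Adding up the incentive constraints gives $Q\pi(t)\le\Pr(d_1\le t)$, and letting $t\downarrow0$ yields $Q\le p/p^*$.

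Each consumer who does not buy forgoes at least $\underline v-p\ge p^*$. Therefore
$$CS\le\mathbb E v_{(1)}-p-(1-p/p^*)\,p^*=\mathbb Ev_{(1)}-p^*,$$
which is the full-matching surplus. When $n=2$, a consumer who sees both products buys her favorite, so every matching is covered.

*Part (b).* Choose units so that $p^*=1$. Integrating Lemma A.1(c) over $d_1>x$ and all other gaps gives, for $x,y\ge0$,
$$\Pr(d_1>x+2y)\le\Pr(d_1>x,\ d_2>y)\le\Pr(d_1>x+\gamma y).\tag{5}$$
Set $p=2/(2+\gamma)$ and $y=(p-1-\log p)/\gamma>0$. Sell rank 2 if $d_2<\min\{d_1,y\}$, and rank 1 otherwise. Then $Q=1$.

If the purchased product has gap above $t$, then almost surely $d_1>t$ and $d_2>\min\{t,y\}$. By (4) and (5),
$$1-H(t)\le\exp\big(-t-\gamma\min\{t,y\}\big).$$
We have both $\log(1+t/p)\le t/p\le t+\gamma t$ and $\log(1+t/p)\le p+t-1-\log p=t+\gamma y$. Hence $1-H(t)\le p/(p+t)$, and (1) holds.

By the first inequality in (5), the loss in match value is at most
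$$\mathbb E[d_1;\,d_2\le y]\le\int_0^\infty\big[\Pr(d_1>x)-\Pr(d_1>x+2y)\big]dx\le2y .$$
Theorem 1(a) now gives a matching in $\mathcal M(p)$ whose gain over full matching is at least
$$1-p-2y=1-\frac2\gamma\log\Big(1+\frac\gamma2\Big).$$
This increases in $\gamma$ and equals $1-4\log(5/4)>1/10$ at $\gamma=1/2$. ∎

*The introductory example.* For three independent uniform valuations on $[1,2]$, we have $\Pr(d_1>x,d_2>y)=(1-x-y)_+^3$. The matching described in the Introduction has $Q=1$ and
$$1-G(t)=1-G_2(t)=\big(1-t-\min\{t,1/20\}\big)_+^3 .$$
At $p=1/6$, the second part of (2) holds because $G_2(t)\le6t$. The first holds because $(1+6t)(1-2t)_+^3\le1$ and, by the arithmetic–geometric mean inequality, $(1+6t)(19/20-t)_+^3\le2(67/80)^4<1$. The loss in match value is at most $\mathbb E[d_1;d_2\le1/20]=[1-(19/20)^4]/4<1/20$.

### A.2 No Downward Deviations

*Proof of Lemma 2.* Fix $0<p<p^*$ and $\alpha,\beta\ge0$. We prove the lemma for the index $\alpha s_j+\beta-\Lambda(d_j)$.

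Let $F(t)=\Pr(k\ge1,\ d_1\le t)$. For $j\le n-1$, let $\psi_j$ be the density of $(d_1,\dots,d_j)$ on the event $k\ge j+1$, in the version given by Lemma A.1. Lemma A.2 supplies $\ell>0$ such that
$$F(t)\ge p\ell\,\pi(t)\quad\text{and}\quad\psi_1(t)\le\ell\qquad\text{for all }t>0.\tag{6}$$

**Step 1: Finite relaxations.** Let $X_1\subset X_2\subset\cdots$ be finite subsets of $(0,\bar v]$ with dense union. To break ties, in the $m$-th problem give each consumer a weight $\theta$, independent of $v$ and uniform on $(\alpha,\alpha+1/m)$. Maximize $\mathbb E\sum_ja_j(\theta s_j+\beta)$ over allocations $a(v,\theta)$, subject to
$$H(t)/\pi(t)-Q\ge0\qquad(t\in X_m).$$
An optimum exists by weak-\* compactness. Each term $\theta s_j+\beta$, and hence the objective, lies between $0$ and $B=(\alpha+1)\bar v+\beta$.

The constraints can be satisfied with uniform slack. Choose $\delta$ with $F(\delta)=p\ell/2$. Sell rank 1 when $d_1\le\delta$, and nothing otherwise. Then $Q=p\ell/2$ and $H=\min\{F,Q\}$. By (6), every constraint has slack at least $\sigma=p^2\ell/(2\bar v)$.

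Lagrange duality with finitely many constraints and a strictly feasible point (Luenberger 1969, Section 8.3) gives multipliers $\mu_m(t)\ge0$. They vanish on constraints that are slack at the optimum, and the optimum maximizes the Lagrangian. Evaluating the Lagrangian at the allocation just described shows that $\sum_t\mu_m(t)\le K:=B/\sigma$.

The Lagrangian equals $\mathbb E\sum_ja_j[\theta s_j+\beta-\Lambda_m(d_j)]$, where
$$\Lambda_m(d)=\sum_{t\in X_m}\mu_m(t)\Big[1-\frac{\mathbf 1\{d\le t\}}{\pi(t)}\Big].$$
This is a nondecreasing, left-continuous step function, and
$$-K/\pi(d)\le\Lambda_m(d)\le K,\qquad\int\Lambda_m\,d\pi=0.\tag{7}$$
Since $s_1>\dots>s_k>0$ and $\theta$ is atomless, almost every consumer has a unique option with the highest index, counting not buying as an option. The optimum assigns her that option. Denote the rank she buys by $J$.

Steps 2 and 3 implement this allocation by a simple matching $\phi_m$ such that
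$$G(t)\ge Q\pi(t)\quad(t\in X_m),\qquad G_2(t)\le Qt/p\quad(t>0).\tag{8}$$
The weight $\theta$ serves as part of the platform's randomization.

**Step 2: Displaying adjacent ranks.** Show ranks $J$ and $J+1$ if $J<k$, rank $k$ alone if $J=k$, and nothing to consumers who do not buy. Then $G=H$, so the first part of (8) holds.

If all multipliers vanish, everyone with $k\ge1$ buys rank 1. Then (6) gives $Q\ge p\ell$ and $G_2(t)\le\ell t$, and (8) follows.

Otherwise, let $b$ be the smallest point of $X_m$ with a positive multiplier. Then $H(b)=Q\pi(b)$, and $\Lambda_m$ equals its minimum $\Lambda_0<0$ on $(0,b]$. Define the event
$$E_j=\big\{\theta(d_i+\dots+d_{j-1})<\Lambda_m(d_i)-\Lambda_0\ \text{ for all }i<j\big\}.$$
It depends only on $(\theta,d_1,\dots,d_{j-1})$, and $E_1$ always holds. It says that rank $j$ would beat every better-ranked product if it paid the lowest toll. For $j\le k$, three facts hold almost surely.

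- (F1) If $J=j$, then $E_j$ holds. This is because $\Lambda_m(d_j)\ge\Lambda_0$.
- (F2) If $E_j$ holds and $d_j\le b$, then $J=j$. Here rank $j$ pays the lowest toll, so it also beats all worse-ranked products and the outside option.
- (F3) If $j\ge2$ and $E_j$ holds, then $E_{j-1}$ holds and $d_{j-1}>b$. For the last claim, take $i=j-1$ in the definition.

Define $M(t)=\int_0^tM'(y)\,dy$, where
$$M'(y)=\sum_{j=2}^{n-1}\mathbb E_\theta\int\mathbf 1_{E_j}\,\psi_j(d_1,\dots,d_{j-1},y)\,\mathrm d d_1\cdots \mathrm d d_{j-1}.$$
By Lemma A.1(a), $M'$ is nonincreasing, so $M$ is concave. Consider the buyers with $2\le J<k$ and margin at most $t$. By (F1), their mass is at most $M(t)$. By (F2), it equals $M(t)$ when $t\le b$. Also by (F2), everyone with $d_1\le b$ buys rank 1. Together with (6), these observations give
$$G_2(t)\le\ell t+M(t)\quad(t>0),\qquad H(t)\ge p\ell\,\pi(t)+M(t)\quad(t\le b).\tag{9}$$

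Put $\eta=Q/p-\ell$. Since $H(b)=Q\pi(b)$, the second inequality gives $0\le M(b)\le p\eta\,\pi(b)$. Hence $\eta\ge0$ and $M(b)\le\eta b$.

If $M(t)\le\eta t$ for all $t$, then (8) follows from (9). Otherwise, since $M(t)/t$ is continuous and nonincreasing, there is $T\in(0,b]$ with
$$M(T)=\eta T,\qquad M(t)\le\eta t\quad(t\ge T).\tag{10}$$
Only margins below $T$ remain to be corrected.

**Step 3: Replacing the runner-up.** Let $2\le j\le n-1$ and $0<w<u<T$. Consider a consumer for whom $k\ge j+1$, the event $E_{j-1}$ holds, $d_{j-1}=w$, and $d_j=u-w$. By (F2), she buys rank $j-1$. Showing her rank $j+1$ in place of rank $j$ leaves her purchase unchanged and raises her margin from $w$ to $u$.

These populations are disjoint across $j$. Writing $z=(d_1,\dots,d_{j-2})$, their total density at $(w,u)$ is the bounded function
$$C(w,u)=\sum_{j=2}^{n-1}\mathbb E_\theta\int\mathbf 1_{E_{j-1}}\,\psi_j(z,w,u-w)\,dz .$$
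We seek a function $c$ with $0\le c\le C$ such that
$$\int_y^Tc(y,u)\,du-\int_0^yc(w,y)\,dw=M'(y)-\eta\qquad\text{for a.e. }y\in[0,T].\tag{11}$$
Think of $c$ as a flow of consumers from lower to higher margins. The left side of (11) is the net outflow from margin $y$.

First, for every measurable $W\subseteq[0,T]$ with complement $U$,
$$\int_W(M'-\eta)\le\iint_{w\in W,\ u\in U,\ w<u}C(w,u)\,dw\,du .\tag{12}$$
To see this, fix $(j,\theta,z)$ and let $A$ be the set of values of $d_{j-1}$ for which $E_j$ holds. By (F3), $A\subseteq[T,\infty)$, and $A$ is empty unless $E_{j-1}$ holds. By Lemma A.1(b), Lemma A.3 applies to $\psi_j(z,\cdot,\cdot)$ and $A$. Integrate its conclusion over $(\theta,z)\in E_{j-1}$ and sum over $j$. Since $M'$ has mean $\eta$ on $[0,T]$, the result is (12).

Next, (12) implies that (11) is solvable. This is a continuous version of the flow theorem of Gale (1957), which we verify directly. The net outflows generated by functions $0\le c\le C$ form a convex, weakly compact subset of $L^2[0,T]$. If $M'-\eta$ were outside this set, separation would give $\xi\in L^2[0,T]$ with
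$$\int_0^T\xi\,(M'-\eta)>\iint_{w<u}C(w,u)\,[\xi(w)-\xi(u)]_+\,dw\,du .$$
Because $\int_0^T(M'-\eta)=0$, each side is the integral over $\lambda\in\mathbb R$ of the corresponding side of (12) with $W=\{\xi>\lambda\}$. This contradicts (12).

Now replace the runner-up of the consumers at $(w,u)$ with probability $c(w,u)/C(w,u)$, taken to be zero where $C=0$. The matching is still simple. For $t\ge T$, neither $G$ nor $G_2$ changes, so (8) holds there by Step 2 and (10). For $t\le T$, equation (11) shows that both change by $\eta t-M(t)$. By (9) and $t\ge p\pi(t)$, the new values satisfy
$$G_2(t)\le\ell t+\eta t=Qt/p,\qquad G(t)\ge p\ell\,\pi(t)+\eta t\ge Q\pi(t).$$
This proves (8).

**Step 4: Passing to the limit.** Average $\phi_m$ over $\theta$, and write $Q_m,H_m$ for its quantities. By weak-\* compactness, Helly's selection theorem, and (7), we may assume that $\phi_m\to\phi^*$ weak-\* and $\Lambda_m\to\Lambda$ pointwise on $(0,\infty)$.

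The matching $\phi^*$ is simple. The quantities $Q$, $H(t)$, $G(t)$, and $G_2(t)$ are weak-\* continuous. Moreover, $G$ is continuous in $t$ and equals $Q$ for $t\ge\bar v$. Hence (8) implies that $\phi^*$ satisfies (2).

The function $\Lambda$ is nondecreasing and at most $K$. Fatou's lemma applied to $K-\Lambda_m$ gives $\int\Lambda\,d\pi\ge0$. Thus $\Lambda$ is a toll.

*Condition (i).* Suppose an option does not maximize the limiting index at $v$. Then for all large $m$ it does not maximize the $m$-th index at $v$ for any $\theta\in(\alpha,\alpha+1/m)$. By dominated convergence, $\phi^*$ assigns it probability zero at almost every such $v$.

*Condition (ii).* Suppose $H(t)>Q\pi(t)$. Choose $\varepsilon>0$ with $H(t-\varepsilon)>Q\pi(t+\varepsilon)$. For large $m$, all constraints in $[t-\varepsilon,t+\varepsilon]$ are slack, so $\Lambda_m$ is constant on that interval. The same is then true of $\Lambda$.

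*Condition (iii).* Suppose $\int\Lambda\,d\pi>0$. Then $\min\Lambda_m\to-\infty$, since otherwise bounded convergence along a subsequence would contradict (7). Fix $\varepsilon>0$ and let $L=B+K/\pi(\varepsilon)$. For large $m$, let $t$ be the largest point with $\Lambda_m(t)<-L$. It carries a positive multiplier, so $t\le\bar v$ and $H_m(t)=Q_m\pi(t)$.

A consumer with some gap at most $t$ has an option with index above $L$. She therefore buys a product with $\Lambda_m(d_J)<B-L$, and (7) forces $d_J<\varepsilon$. Either $d_J\le t$, or she has two different gaps, one at most $t$ and one below $\varepsilon$. Since gaps have bounded joint densities, the latter event has probability at most $C_0t\varepsilon$, where $C_0$ depends only on $f$ and $n$. Hence
$$Q_m\pi(t)\ge\bar H(t)-C_0t\varepsilon\ge\big[\bar Q(p)-C_0(p+\bar v)\varepsilon\big]\pi(t).$$
Letting $m\to\infty$ and then $\varepsilon\downarrow0$ gives $Q\ge\bar Q(p)$. The reverse inequality follows from Lemma 1. ∎

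### A.3 Technical Lemmas

The first lemma applies the standard fact that symmetric log-concave functions are Schur-concave.

**Lemma A.1 (Gap Densities).** *For $1\le j\le n-1$, the density of $(d_1,\dots,d_j)$ on the event $k\ge j+1$ has a bounded version $\psi_j$ with bounded support and the following properties.*

*(a) It is nonincreasing in each argument.*

*(b) For $j\ge2$, $\psi_j(z,x,y)\ge\psi_j(z,x',y')$ whenever $x\le x'$ and $x+2y\le x'+2y'$.*

*(c) For $j=n-1\ge2$ and $y\ge0$, with $e_1,e_2$ the first two unit vectors and $\gamma=(n-2)/(n-1)$,*
$$\psi_j(d+2ye_1)\le\psi_j(d+ye_2)\le\psi_j(d+\gamma ye_1).$$

*Proof.* Let $u=u(d,\bar u)\in\mathbb R^{j+1}$ be the decreasing vector with consecutive differences $d$ and mean $\bar u$. This change of variables has unit Jacobian, so we may take
$$\psi_j(d)=\frac{n!}{(n-j-1)!}\iint f(u,w)\,\mathbf 1\{u_{j+1}>p,\ u_{j+1}>w_i\text{ for all }i\}\,dw\,d\bar u ,$$
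where $w\in\mathbb R^{n-j-1}$ collects the other valuations. For $i\le j$,
$$\sum_{l\le i}(u_l-\bar u)=\frac{(\Gamma d)_i}{j+1},\qquad\Gamma_{il}=\min\{i,l\}\,\big(j+1-\max\{i,l\}\big).$$

Suppose $\Gamma d\le\Gamma d'$ coordinatewise. Then $u=u(d,\bar u)$ has the same total as $u'=u(d',\bar u)$ and weakly smaller partial sums. Such a vector is a convex combination of permutations of $u'$ (Marshall, Olkin, and Arnold 2011, Chapter 2). Thus $u_{j+1}\ge u'_{j+1}$, and $f(u,w)\ge f(u',w)$ by symmetry and log-concavity. It follows that $\psi_j(d)\ge\psi_j(d')$.

Part (a) holds because $\Gamma$ has positive entries. For (b), the last two gaps enter row $i<j$ through $i(2x+y)$ and row $j$ through $(j-1)x+jy$. Since $j\ge2$, both expressions are nonnegative combinations of $x$ and $x+2y$. For (c), the ratio $\Gamma_{i2}/\Gamma_{i1}$ is $\gamma$ for $i=1$ and $2$ for $i\ge2$. ∎

The next lemma adapts Li's full-matching bounds to $n$ firms. The use of log-concavity to obtain well-behaved demand goes back to Caplin and Nalebuff (1991).

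**Lemma A.2 (Full-Matching Benchmark).** *A smallest common equilibrium price $p^*>0$ exists under full matching. For $0<p<p^*$, let $S(t)$ be $n$ times a firm's full-matching demand when it charges $p+t$ and its rivals charge $p$. Then $S$ is log-concave, $\ell=-S'(0+)$ satisfies $0<p\ell\le S(0)$, and (6) holds.*

*Proof.* Firm 1's demand at price $q$ against a common price $r\ge0$ is the probability that $v_1-q\ge\max\{0,\max_{i\ne1}v_i-r\}$. It is continuous in $(q,r)$ and positive for small $q$. The inequality defines a convex set in $(v,q)$, and marginals of log-concave functions are log-concave (Prékopa 1973, Theorem 6). Hence demand is log-concave in $q\in\mathbb R$.

Log profit is therefore strictly concave where finite. The best response is unique, lies in $(0,\bar v)$, and is continuous in $r$. It has a smallest fixed point $p^*>0$, and it exceeds $p$ whenever $p<p^*$.

For such $p$, the function $S$ is positive near zero, and $(p+t)S(t)$ has a nonnegative right derivative at zero. Thus $p\ell\le S(0)$. Since $S(0)\le1<n=S(-\infty)$ and $\log S$ is concave, $\ell>0$.

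For $t>0$ we have $F(t)=S(0)-S(t)$. Log-concavity and the inequality $1-e^{-x}\ge x/(1+x)$ give
$$F(t)\ge S(0)\big(1-e^{-\ell t/S(0)}\big)\ge\frac{\ell t}{1+\ell t/S(0)}\ge p\ell\,\pi(t).$$
Finally, $\psi_1$ is nonincreasing and $\int_0^t\psi_1\le F(t)$. Letting $t\downarrow0$ shows that $\psi_1\le\ell$ on $(0,\infty)$. ∎

The last lemma guarantees that enough runners-up can be replaced. Below, $|\cdot|$ denotes Lebesgue measure.

**Lemma A.3 (Capacity Inequality).** *Let $\psi\ge0$ be a bounded measurable function on $(0,\infty)^2$ with bounded support. Suppose that*
$$\psi(x,y)\ge\psi(x',y')\quad\text{whenever }x\le x'\text{ and }x+2y\le x'+2y'.\tag{13}$$
*Let $T>0$, let $A\subseteq[T,\infty)$ be measurable, and let $h(y)=\int_A\psi(x,y)\,dx$ have mean $\bar h$ on $[0,T]$. For every measurable $W\subseteq[0,T]$ with complement $U$,*
$$\int_W(h-\bar h)\le\iint_{w\in W,\ u\in U,\ w<u}\psi(w,u-w)\,dw\,du .$$

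*Proof.* Rescale so that $T=1$. Write $\omega(y)=|W\cap[0,y]|$ and $\chi(y)=|U\cap[y,1]|$.

**Step 1: Bounding the left side.** For $y<y'$, condition (13) gives
$$0\le\psi(x,y)-\psi(x,y')\le\psi(x,y)-\psi\big(x+2(y'-y),y\big).$$
Integrate over $A$, and enlarge the domain of the last expression to $[1,\infty)$. This yields
$$0\le h(y)-h(y')\le\int_1^{1+2(y'-y)}\psi(x,y)\,dx\le2(y'-y)\,\psi(1,y).$$
Thus $h$ is Lipschitz, with $0\le-h'(y)\le2\psi(1,y)$ almost everywhere.

The function $\Delta(y)=\omega(y)-y|W|$ vanishes at $0$ and $1$. It satisfies
$$\Delta(y)=\omega(y)\chi(y)-[y-\omega(y)]\,|W\cap[y,1]|\le\omega(y)\chi(y).$$
Integration by parts therefore gives
$$\int_W(h-\bar h)=\int_0^1(-h')\Delta\le2\int_0^1\psi(1,y)\,\omega(y)\chi(y)\,dy.\tag{14}$$

**Step 2: Counting pairs.** For $0<r\le1$, let $N(r)$ be the area of the set
$$\{(w,u)\in W\times U:\ 2u-1-2r<w<u\}.$$
We claim that
$$2\int_0^r\omega\chi\le N(r).\tag{15}$$

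*Case 1: $r\ge1/2$.* Here $N(r)$ is the area of all pairs in $W\times U$ with $w<u$. Let $[WWU]$ denote the volume of increasing triples whose entries lie in $W$, $W$, and $U$ in that order, and define the other patterns likewise. Adding an arbitrary third point of $[0,1]$ to each pair gives
$$N(r)=2[WWU]+2[WUU]+[WUW]+[UWU].$$
Since $\int_0^1\omega\chi=[WWU]+[WUU]$, inequality (15) follows.

*Case 2: $r<1/2$.* It suffices to show that $N(r)\ge2r\,\omega(y)\chi(y)$ for each $y\in[0,r]$, and then to average over $y$. Fix $y$, and abbreviate $\omega=\omega(y)$ and $\chi=\chi(y)$. Let
$$g(u)=|W\cap(2u-1-2r,\,u)|,$$
so that $N(r)=\int_Ug$. The function $g$ is continuous, and $g\ge\omega$ on $[y,r+1/2]$. If $g\ge\omega$ on all of $[y,1]$, then $N(r)\ge\omega\chi$, which is enough.

Otherwise, let $u_0=\inf\{u\in[y,1]:g(u)<\omega\}$. Then $u_0\ge r+1/2$ and $g(u_0)=\omega$. The interval $(2u_0-1-2r,\,u_0)$ lies in $[0,u_0]$ and has length at least $2r$. Hence $|U\cap[0,u_0]|\ge2r-\omega$. Subtracting $|U\cap[0,y]|=y-\omega$ gives
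$$\chi_1:=|U\cap[y,u_0]|\ge2r-y\ge r .$$
Also $\chi-\chi_1\le1-u_0\le1/2-r$. These two bounds imply $\chi_1\ge2r\chi$. Therefore $N(r)\ge\omega\chi_1\ge2r\,\omega\chi$, which proves (15).

**Step 3: Integrating over levels.** The function $\psi(1,\cdot)$ is nonincreasing. For $0<\lambda<\psi(1,0+)$, let $r(\lambda)=\sup\{y\in(0,1]:\psi(1,y)>\lambda\}$. By (14) and (15),
$$\int_W(h-\bar h)\le\int_0^{\psi(1,0+)}N(r(\lambda))\,d\lambda .$$
Every pair counted by $N(r(\lambda))$ has $w\le1$ and $w+2(u-w)\le1+2y$ for some $y\in(0,r(\lambda))$. By (13), it satisfies $\psi(w,u-w)\ge\psi(1,y)>\lambda$.

Thus $N(r(\lambda))$ is at most the area of the pairs in $W\times U$ with $w<u$ and $\psi(w,u-w)>\lambda$. Integrating over $\lambda$ completes the proof. ∎

## References

Armstrong, M., and J. Vickers (2022). "Patterns of Competitive Interaction." *Econometrica* 90, 153–191.

Armstrong, M., and J. Zhou (2022). "Consumer Information and the Limits to Competition." *American Economic Review* 112, 534–577.

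Caplin, A., and B. Nalebuff (1991). "Aggregation and Imperfect Competition: On the Existence of Equilibrium." *Econometrica* 59, 25–59.

Elliott, M., A. Galeotti, A. Koh, and W. Li (2023). "Matching and Information Design in Marketplaces." Cambridge Working Papers in Economics 2313.

Gale, D. (1957). "A Theorem on Flows in Networks." *Pacific Journal of Mathematics* 7, 1073–1082.

Hagiu, A., and B. Jullien (2011). "Why Do Intermediaries Divert Search?" *RAND Journal of Economics* 42, 337–362.

Lee, J., and W. Li (2026). "Buyer-Optimal Search and Oligopoly Pricing." arXiv:2612.31792.

Li, W. (2026). "How to Mismatch Consumers." arXiv:2611.29502.

Luenberger, D. G. (1969). *Optimization by Vector Space Methods.* Wiley.

Marshall, A. W., I. Olkin, and B. C. Arnold (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Prékopa, A. (1973). "On Logarithmic Concave Measures and Functions." *Acta Scientiarum Mathematicarum (Szeged)* 34, 335–343.

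Roesler, A.-K., and B. Szentes (2017). "Buyer-Optimal Learning and Monopoly Pricing." *American Economic Review* 107, 2072–2080.
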